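# Orientation-Tree Facets and the Liftings of Tree Inequalities for the Weighted Clique Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a tree inequality of the $b$-clique polytope, $b\ge 3$, can be lifted to nodes outside its tree. For one additional node we determine all facet defining liftings. They form five explicit classes, given by orientations, independent sets and vertex covers of the tree. For any number of additional nodes we introduce orientation-tree inequalities, which contain Sørensen's cut-tree facets. These inequalities define facets whenever they are valid. If the tree has $\lambda$ leaves, validity is decided by the cliques with at most $\lambda$ additional nodes, and for paths it always holds. For trees other than stars, the valid ones are exactly the liftings that have integer coefficients, have no node terms outside the tree, and remain facet defining when additional nodes are deleted. In a graph on $n$ nodes every tree on $b+1$ nodes yields at least $2^{(b-3)(n-b-1)}$ explicit facets, against at most $\binom{b+1}{2}^{n-b-1}$ cut-tree facets.

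*Keywords:* Boolean quadratic problem; Edge-weighted clique problem; Facets; Lifting; Tree inequalities.

## 1 Introduction

In the weighted $b$-clique problem the nodes and edges of a complete graph carry weights, and a heaviest clique on at most $b$ nodes is sought. Among the basic facets of the associated polytope are the tree inequalities, each of which lives on $b+1$ nodes. This paper asks which coefficients the remaining nodes can receive.

Without the size bound the polytope is Padberg's Boolean quadric polytope [12]. Tree inequalities are due to Johnson et al. [7], and Park et al. [13] give their facet conditions for the $b$-clique polytope. Further classes were found by Mehrotra [10], Hunting [5], Hunting et al. [6], Macambira and de Souza [9] and, more recently, Djeumou Fomeni [2]. Lifting for the related quadratic knapsack polytope is studied by Rader [14] and by Faye and Boyer [4].

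The closest earlier result is Theorem 1 of Sørensen [16]. Following his work on graph partitioning [15], he attaches cliques of outside nodes to a tree inequality. Each clique is joined to two or three consecutive nodes of the tree. The resulting cut-tree inequalities define facets unless the tree is a star. We know of no later extension of this theorem.

We extend it in two ways. Theorem 1 lists *all* facet defining liftings to one outside node, with no assumption on the coefficients. A few members of the list are known, namely those occurring in cut-tree inequalities and, for stars, the star inequality and an inequality of Hunting [5]. Theorem 3 treats any number of outside nodes. Each of them may carry its own orientation of the whole tree, and the coefficient between two of them counts the source components of the union of their orientations. Sørensen's facets are a special case, and the number of choices per outside node grows from quadratic to exponential in $b$.

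Orientations enter through the indegree inequalities that Korte et al. [8] use to describe the subtree polytope of a tree. The correspondence between facet defining liftings and vertices of a polyhedron of coefficients is classical, see Zemel [17].

Section 2 contains the polyhedral results. With several outside nodes our converse statements cover *hereditary* liftings, those that remain facet defining when outside nodes are deleted. Section 2.4 shows that without this restriction all connected $\alpha$-critical graphs appear. Section 3 deals briefly with separation. We report no computations.

Let $K_n=(V_n,E_n)$ be the complete graph, and let $E_n(S)$ be the set of edges inside $S$. The polytope $P_n(b)$ is the convex hull of the incidence vectors $(x,y)\in\mathbb R^{V_n}\times\mathbb R^{E_n}$ of the cliques with at most $b$ nodes. It is full-dimensional. For a vector $a$ and an index set $S$ we write $a(S)=\sum_{s\in S}a_s$.

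Throughout, $b\ge3$, $T=(V,E_T)$ is a tree in $K_n$ with $|V|=b+1$, and $W=V_n\setminus V$. Degrees $d_v$, neighborhoods $N(\cdot)$ and closed neighborhoods $N[\cdot]$ refer to $T$. The number of leaves is $\lambda$, and the other nodes of $T$ are *inner*. Subtrees are nonempty and are identified with their node sets. For $Z\subseteq V$, let $k(Z)$ be the number of components of $T[Z]$. Since $k(Z)=|Z|-|E_T\cap E_n(Z)|$, the function $k$ is submodular.

## 2 Facets of the $b$-clique polytope

We start from the following result of [7, 13].

**Proposition 1** *The tree inequality*
$$\Phi(x,y):=y(E_T)-\sum_{v\in V}(d_v-1)x_v\le0 \tag{1}$$
*is valid for $P_n(b)$, and it defines a facet when $n=b+1$.* □

We encode a clique by a pair $(Z,S)$, where $Z$ consists of the nodes of $V$ that it *misses* and $S$ of the nodes of $W$ that it contains. The clique is feasible if and only if $|Z|\ge|S|+1$. Counting the edges of $T$ shows that its slack in (1) is $k(Z)-1$.

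A *pattern* is a function $h(Z)=h_0+a(Z)$ on the subsets of $V$, with $h_0\in\mathbb R$ and $a\in\mathbb R^V$. For $w\in W$ put
$$L_w(h)=h(V)\,x_w-\sum_{v\in V}a_vy_{vw}.$$
At the clique $(Z,S)$ this equals $h(Z)$ if $w\in S$, and $0$ otherwise. A *lifting* of (1) is an inequality with right-hand side $0$ that has the same coefficients as (1) on $V$ and $E_n(V)$. Every lifting has a unique representation
$$\Phi(x,y)+\sum_{w\in W}L_w(h_w)-\sum_{e\in E_n(W)}q_ey_e\le0, \tag{2}$$
and its slack at $(Z,S)$ is
$$k(Z)-1-\sum_{w\in S}h_w(Z)+q(E_n(S)). \tag{3}$$

**Lemma 1** *A valid lifting defines a facet if and only if the following holds. If patterns $\gamma_w$ and numbers $\varepsilon_e$ satisfy*
$$\sum_{w\in S}\gamma_w(Z)+\varepsilon(E_n(S))=0$$
*at all tight feasible cliques $(Z,S)$, then they are all zero.*

*Proof.* Take an equation satisfied by all tight cliques. It is homogeneous, because the empty clique is tight. By Proposition 1, its restriction to the variables of $V$ and $E_n(V)$ is a multiple of $\Phi=0$. Subtracting the same multiple of (2) leaves an equation of the displayed form. The lifting defines a facet exactly when this remainder is always zero. □

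### 2.1 Lifting a single node

Let $W=\{w\}$. By (3), the valid liftings correspond to the polyhedron
$$Q=\{h:\ h(Z)\le k(Z)-1\text{ for all }Z\subseteq V\text{ with }|Z|\ge2\}.$$
A set $Z$ with $|Z|\ge2$ is *tight* for $h$ if equality holds. By Lemma 1, $h\in Q$ gives a facet if and only if no nonzero pattern vanishes on all its tight sets, that is, if and only if $h$ is a vertex of $Q$. We call such patterns *extreme*.

Besides $h=0$ we need three kinds of members of $Q$.

*Orientations.* Let $D$ be an orientation of $T$, and let $\mathrm{in}_D(Z)$ be the number of arcs entering $Z$. A set is *closed* if no arc enters it. Put
$$h_D(Z)=-1+\sum_{v\in Z}\bigl(1-\mathrm{in}_D(v)\bigr)=k(Z)-1-\mathrm{in}_D(Z).$$
Then $h_D\in Q$, and its tight sets are the closed sets with at least two nodes.

Suppose that $D$ has exactly two sources $u,v$. Since $\sum_{s\in V}(\mathrm{in}_D(s)-1)=-1$, one node $i$ has indegree $2$ and all other non-sources have indegree $1$. The sources lie in different components $B_u,B_v$ of $T-i$, and both components are closed. Every node outside $B_u$ can be reached from $v$. We call an orientation *admissible* if it has at least three sources, or if it has two sources and $|B_u|,|B_v|\ge2$.

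*Nodes.* For $v\in V$ put $g_v(Z)=|Z\cap\{v\}|-|Z\cap N(v)|$. This equals $1$ if $v$ is an isolated node of $T[Z]$, and it is nonpositive otherwise. If $t\in\mathbb R^V_+$ satisfies $t_u+t_v\le1$ for all $u\neq v$, then $\sum_v t_vg_v\in Q$. Indeed, let $T[Z]$ have $j$ isolated nodes. If $k(Z)>j$, the value at $Z$ is at most $j\le k(Z)-1$. Otherwise $j=|Z|\ge2$, and the value is at most $j/2\le j-1$.

*Covers.* For a vertex cover $U$ of $T$ put $h_U(Z)=1-|Z\cap U|$. This lies in $Q$, because a set that misses $U$ has $k(Z)=|Z|$.

**Theorem 1** *Let $n=b+2$. The lifting $\Phi+L_w(h)\le0$ defines a facet of $P_n(b)$ if and only if one of the following holds.*

1. *$h=0$ and $T$ is not a star.*
2. *$h=g_v$, where $T-N[v]$ contains an edge.*
3. *$h=\frac12\sum_{v\in I}g_v$, where $I$ is an independent set with $|I|\ge3$, and either $T-N[I]$ contains an edge or some component of $T-I$ contains two nodes of $N(I)$.*
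4. *$h=h_U$, where $U$ is an inclusionwise minimal vertex cover and some node of $U$ has two neighbors outside $U$.*
5. *$h=h_D$, where $D$ is an admissible orientation.*

*Proof.* Call *candidates* the patterns $0$, all $g_v$, all $h_U$, all $h_D$, and all $\frac12\sum_{v\in I}g_v$ with $I$ independent and $|I|\ge3$. They belong to $Q$. We first show that every extreme pattern $h=h_0+a(\cdot)$ is a candidate.

Since no nonzero pattern vanishes on all tight sets of $h$, we have two facts:

- (F1) Every node is missed by some tight set.
- (F2) Some tight set has at least three nodes.

(a) *We have $a_v\le1$ for all $v$, and $h_0\ge-1$.* Adding $v$ to a tight set that misses it raises $k$ by at most $1$, so $a_v\le1$. Suppose that $h_0<-1$. Then the submodular function $k-1-h$ is positive on sets with at most one node, hence nonnegative everywhere. Its zeros, which are the tight sets, are therefore closed under intersection. By (F1) the empty set is a zero, a contradiction.

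(b) Put
$$\mu=|h_0|,\qquad \theta=\max(-h_0,0),\qquad t_v=\max(a_v-\theta,0),\qquad I=\{v:t_v>0\}.$$
Every subtree $X$ with at least two nodes satisfies $a(X)\le-h_0\le\theta$. In particular, $I$ is independent. For distinct $u,v\in I$ we have $h_0+a_u+a_v\le1$, which reads $t_u+t_v\le1-\mu$.

We claim that also $\mu\le1$ and $t_v\le1-\mu$ for all $v$. For $h_0\le0$ this follows from (a). Let $h_0>0$, and take a tight set $Z$ with $|Z|\ge3$. At least two nodes have degree at most $1$ in $T[Z]$. Deleting such a node $v$ does not increase $k$, so $a_v\ge0$. Thus at least two nodes have nonnegative coefficients. Any two such nodes satisfy $a_u+a_v\le1-h_0$, and the claim follows.

The polytope $\{s\in[0,1]^I: s_u+s_v\le1\text{ for }u\ne v\}$ has half-integral vertices [11]. A half-integral point of it is a unit vector or has all entries in $\{0,\frac12\}$. If it has at most two entries $\frac12$, it is a convex combination of $0$ and unit vectors. Hence $g:=\sum_vt_vg_v$ is $1-\mu$ times a convex combination of candidates.

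(c) Write $h-g=h_0+a'(\cdot)$. Then $a'_v=\theta$ for $v\in I$, and $a'_u=a_u+t(N(u))$ for $u\notin I$. *We show that $a'(X)\le\theta$ for every subtree $X$.*

For a subtree $Y$ of $T-I$ put $Y^+=Y\cup(N(Y)\cap I)$ and $m(Y)=|Y^+\setminus Y|$. Each node of $Y^+\setminus Y$ has exactly one neighbor in $Y$, so
$$a'(Y)=a(Y^+)-m(Y)\theta. \tag{4}$$
We have $a(Y^+)\le\theta$. This follows from (b) if $|Y^+|\ge2$, and from the definition of $I$ otherwise.

Let $Y_1,\dots,Y_p$ be the components of $T[X\setminus I]$. Contracting them turns $X$ into a tree with $|X\cap I|+p$ nodes and at most $\sum_jm(Y_j)$ edges. Therefore
$$a'(X)\le\theta\Bigl(|X\cap I|+p-\sum_jm(Y_j)\Bigr)\le\theta.$$

(d) *The pattern $h-g$ is pointwise at most $\mu$ times a convex combination of candidates.* If $h_0=0$, then $a'\le0$ by (c), and we are done.

If $h_0<0$, then (c) gives $a'(Z)\le\mu k(Z)$ for all $Z$. By Edmonds' theorem [3], a vector whose sums are bounded in this way by a submodular function vanishing on $\emptyset$ is dominated by a convex combination of its greedy vectors. The greedy vector of $k$ for an ordering of $V$ has entries $1-\mathrm{in}_D(v)$, where $D$ directs each edge toward its later end. So $h-g$ is at most $\mu$ times a convex combination of patterns $h_D$.

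If $h_0>0$, then $\theta=0$ and $a'\le0$. For an edge $uv$ of $T$, apply (4) to $Y=\{u,v\}\setminus I$. Since $|Y^+|\ge2$, this gives $a'_u+a'_v\le-\mu$. Thus $-a'/\mu$ is a fractional vertex cover of the bipartite graph $T$, and it dominates a convex combination of vertex covers. So $h-g$ is at most $\mu$ times a convex combination of patterns $h_U$.

(e) By (b) and (d), $h\le h^*$ pointwise for a convex combination $h^*$ of candidates. Since $h^*\in Q$, the difference $h^*-h$ vanishes on the tight sets of $h$. Hence $h=h^*$, and the vertex $h$ is itself a candidate.

*Facet:* It remains to decide which candidates are extreme. Let $\gamma(Z)=\gamma_0+\sum_{v\in Z}\gamma_v$ vanish on all tight sets.

(f) *The pattern $0$.* The tight sets are the subtrees with at least two nodes. In a star they all contain the center, contrary to (F1). In any other tree each node $v$ starts a path $v,u,u'$. Comparing $\{u,u'\}$ with $\{v,u,u'\}$ gives $\gamma_v=0$, and then $\gamma_0=0$.

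(g) *The pattern $g_v$.* A tight set that misses $v$ is a subtree of $T-N[v]$, so the condition is necessary by (F1). Assume that it holds. All subtrees containing $v$ and exactly one neighbor of $v$ are tight. Growing them node by node gives $\gamma_s=0$ for $s\notin N[v]$. An edge of $T-N[v]$ now gives $\gamma_0=0$, and a pair $\{v,s\}$ with $s\notin N[v]$ gives $\gamma_v=0$. Finally, the pairs $\{v,u\}$ give $\gamma_u=0$ for $u\in N(v)$.

(h) *The pattern $h=\frac12\sum_{v\in I}g_v$.* The quantity $k(Z)-h(Z)$ is additive over the components of $T[Z]$. A component that is a single node of $I$ contributes $\frac12$. Any other component contributes at least $1$, with equality exactly when it has the form $Y^+$ defined in (c). So the tight sets are the pairs in $I$ and the sets $Y^+$ with $|Y^+|\ge2$.

The pairs force $\gamma_v=-\gamma_0/2$ on $I$. For $u\notin I$ put $\gamma'_u=\gamma_u+\sum_{v\in N(u)\cap I}\gamma_v$. The remaining equations are
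$$\gamma_0+\gamma'(Y)=0\qquad\text{whenever }|Y^+|\ge2.$$
In each component $H$ of $T-I$ choose a node $u_H\in N(I)$. Growing subtrees from $u_H$ forces $\gamma'_{u_H}=-\gamma_0$, and $\gamma'=0$ elsewhere in $H$. Thus $\gamma_0$ determines $\gamma$. Moreover, $\gamma_0=0$ is forced if and only if some $Y$ with $|Y^+|\ge2$ contains no $u_H$. This is the stated condition.

(i) *The pattern $h_U$.* If $U\setminus\{u\}$ is still a cover for some $u\in U$, then no tight set contains $u$, and $h_U$ is not extreme. So let $U$ be minimal. The tight sets are the pairs outside $U$, and the sets formed by one node of $U$ and some of its neighbors outside $U$. By (F2) the condition is necessary.

Let $u\in U$ have neighbors $s,s'\notin U$. The sets $\{u,s\}$, $\{u,s'\}$, $\{u,s,s'\}$ and $\{s,s'\}$ give $\gamma_s=\gamma_{s'}=\gamma_0=0$. The pairs outside $U$ then give $\gamma_v=0$ for all $v\notin U$. By minimality every node of $U$ has a neighbor outside $U$, so $\gamma=0$.

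(j) *The pattern $h_D$.* If $D$ has a single source, every tight set contains it. If $D$ has two sources and $|B_u|=1$, every tight set contains $v$. So admissibility is necessary by (F1).

Let $D$ be admissible. The set of sources is tight. Adding the other nodes in a topological order keeps it closed, so $\gamma_s=0$ for every non-source $s$. With three or more sources, we may also drop any one source from the set of sources. With two sources, we compare $\{u,v\}$ with $B_u$ and with $B_v$. In both cases the coefficients of the sources vanish, and then $\gamma_0=0$. □

### 2.2 Hereditary liftings

Now let $W$ be arbitrary. A lifting is *hereditary* if, for every $W'\subseteq W$, its restriction to $V\cup W'$ defines a facet of the $b$-clique polytope on these nodes. For two patterns put
$$q(h,h')=\max\{h(Z)+h'(Z)-k(Z)+1:\ Z\subseteq V,\ |Z|\ge3\}. \tag{5}$$

**Theorem 2** *The lifting (2) is hereditary if and only if it is valid, every $h_w$ is listed in Theorem 1, and $q_{ww'}=q(h_w,h_{w'})$ for all distinct $w,w'\in W$.*

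*Proof.* Let (2) be hereditary. Restricting to one outside node shows that each $h_w$ is extreme. Restricting to two gives $q_{ww'}\ge q(h_w,h_{w'})$. If this were strict, no tight clique would contain both $w$ and $w'$, contrary to Lemma 1.

The conditions pass to restrictions, so for the converse we only need to show that (2) defines a facet. In Lemma 1, the tight cliques with $S=\{w\}$ give $\gamma_w=0$, because $h_w$ is extreme. A maximizer in (5) gives a tight clique with $S=\{w,w'\}$, so $\varepsilon_{ww'}=0$. □

If $T$ is not a star, every facet in Theorem 1 therefore extends to all larger $n$ by zero coefficients. Indeed, $q(0,h)=0$ for every extreme $h$ by (F2).

### 2.3 Orientation-tree inequalities

We call an extreme pattern *plain* if it is $0$, or $g_\ell$ for a leaf $\ell$, or $h_D$ for an orientation $D$. If $\ell$ has neighbor $i$, the corresponding terms are
$$L_w(g_\ell)=y_{iw}-y_{\ell w},\qquad L_w(h_D)=\sum_{v\in V}\bigl(\mathrm{in}_D(v)-1\bigr)y_{vw}.$$
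When $T$ is a star, the plain patterns are the $h_D$ with $D$ admissible. Otherwise $0$ and all $g_\ell$ are plain as well.

An *orientation-tree inequality* is a lifting (2) with plain patterns $h_w$ and with $q_{ww'}=q(h_w,h_{w'})$. These coefficients have a closed form.

For orientations $D,D'$, let $D\cup D'$ be the digraph with the arcs of both. A *source component* is a strong component that no arc enters, and $\kappa(D,D')$ is the number of source components of $D\cup D'$. We call $D$ and $D'$ *opposed* if two conditions hold:

- The source components are exactly two single leaves $u,v$.
- $D$ and $D'$ differ precisely on the edges of the $u$–$v$ path other than its first and last.

**Lemma 2** *For plain patterns the following hold.*

1. *$q(0,h)=0$.*
2. *$q(g_\ell,g_{\ell'})$ is $1$ if $\ell=\ell'$, and $0$ otherwise.*
3. *$q(g_\ell,h_D)$ is $1$ if $\ell$ is a source of $D$, and $0$ otherwise.*
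4. *$q(h_D,h_{D'})$ is $0$ if $D$ and $D'$ are opposed, and $\kappa(D,D')-1$ otherwise.*

*Proof.* All values in (5) are integers, and $Z=V$ has value $0$. Part 1 follows since $h\in Q$.

In part 2 the value is at most $1$. Equality means that $\ell$ and $\ell'$ are isolated in $T[Z]$ and that $k(Z)=2$. For $\ell\ne\ell'$ this forces $|Z|=2$, which is not allowed. For $\ell=\ell'$, take $\ell$ together with an edge of $T-N[\ell]$.

In part 3 the value is $g_\ell(Z)-\mathrm{in}_D(Z)\le1$. Equality means that $Z$ is closed and $\ell$ is isolated in $T[Z]$, which makes $\ell$ a source. Conversely, let $\ell$ be a source. If there are at least three sources, let $Z$ be the set of sources. If the only other source is $v$, let $Z=\{\ell\}\cup B_v$.

In part 4 the value is
$$-1+\sum_X\bigl(1-\mathrm{in}_D(X)-\mathrm{in}_{D'}(X)\bigr), \tag{6}$$
summed over the components $X$ of $T[Z]$. A positive term requires $X$ to be closed in both orientations, and then $X$ contains a source component. So (6) is at most $\kappa-1$. The source components are pairwise nonadjacent subtrees, so their union attains this bound. This settles all cases except the one in which the source components are two single nodes $u,v$. In that case let $P$ be the $u$–$v$ path.

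Suppose that $D$ and $D'$ differ on an edge $e$ off $P$. Then $e$ is not incident with $u$ or $v$. Let $B$ be the component of $T-e$ that misses $P$. The set $\{u,v\}\cup B$ has value $1$.

So assume that they agree off $P$. All edges off $P$ then point away from $P$, since there is no third source component. If $u$ has a neighbor $u'$ off $P$, then $\{u,u',v\}$ has value $1$, and similarly for $v$. Next suppose that the orientations agree on an edge $e$ of $P$ other than the first and last, say directed away from $u$. Then $v$ together with the component of $T-e$ containing $u$ has value $1$.

In the remaining case $D$ and $D'$ are opposed. Every node other than $u,v$ is then reachable in $D\cup D'$ from both $u$ and $v$. Hence a set $Z$ of value $1$ must have $\{u\}$ and $\{v\}$ as components. Since $|Z|\ge3$, there is a further component $X$, and it avoids the neighbors of $u$ and $v$. If $X$ meets $P$, its boundary contains two edges on which the orientations differ. If it misses $P$, it is entered in both orientations. So every further component contributes at most $-1$ to (6), a contradiction. □

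**Example** Let $b=4$, $n=8$, and let $T$ be the path $1,2,3,4,5$. Give nodes $6$ and $7$ the orientation $D:\ 1\to2\leftarrow3\to4\leftarrow5$. Give node $8$ the orientation $D':\ 1\to2\to3\leftarrow4\to5$. Then $\kappa(D,D)=3$ and $\kappa(D,D')=1$, and we obtain
$$\begin{aligned}&y_{12}+y_{23}+y_{34}+y_{45}-x_2-x_3-x_4+y_{38}-y_{18}-y_{48}\\&\quad+\sum_{w\in\{6,7\}}(y_{2w}+y_{4w}-y_{1w}-y_{3w}-y_{5w})-2y_{67}\le0.\end{aligned}$$
Neither orientation can occur in a cut-tree inequality. By the next theorem this inequality defines a facet of $P_8(4)$. □

**Theorem 3** *An orientation-tree inequality defines a facet of $P_n(b)$ if and only if it is not violated by any feasible clique with at most $\lambda$ nodes of $W$. It is then hereditary. This holds in each of the following cases.*

*i) $T$ is a path.*

*ii) No two of the orientations used are opposed, and the nodes of $W$ that carry orientations can be numbered $w_1,\dots,w_m$ and assigned nodes $r_1,\dots,r_m\in V$ so that $r_j$ lies in a source component of $D_{w_i}\cup D_{w_j}$ whenever $i<j$.*

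*Conversely, if $T$ is not a star, every hereditary lifting with integer coefficients and with coefficient zero on all $x_w$, $w\in W$, is an orientation-tree inequality. If $T$ is a path, integrality need not be assumed.*

*Proof.* We begin with validity. For $C\subseteq V$ put
$$c_w(C)=h_w(V\setminus C),\qquad f(C)=k(V\setminus C)-1=k(C)+\sum_{v\in C}(d_v-2).$$
Since $h_w(V)=0$, both functions are additive over the components of $T[C]$.

Suppose that the inequality is not valid. Let $C\cup S$, with $C\subseteq V$ and $S\subseteq W$, be an inclusionwise minimal violating feasible clique. Write $\bar q=q(E_n(S))$. The violation is the integer
$$\nu=\sum_{w\in S}c_w(C)-f(C)-\bar q\ge1.$$
We have $S\neq\emptyset$ because (1) is valid, and $C\ne\emptyset$ because $q\ge0$.

Deleting a component $K$ of $T[C]$ removes the violation, so $\sum_{w\in S}c_w(K)-f(K)\ge\nu$. Summing over all $K$ gives
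$$\nu+\bar q\ge k(C)\,\nu.$$
Deleting a node $w\in S$ also removes it, so $c_w(C)-\sum_{w'\in S\setminus\{w\}}q_{ww'}\ge\nu$. Summing over all $w$ gives
$$\nu+f(C)-\bar q\ge|S|\,\nu.$$
We add these two inequalities and use that $\sum_v\max(d_v-2,0)=\lambda-2$ in a tree. This yields
$$k(C)+|S|-2\le\bigl(k(C)+|S|-2\bigr)\nu\le f(C)\le k(C)+\lambda-2.$$
Hence $|S|\le\lambda$.

*i)* Cliques with at most two nodes of $W$ satisfy the inequality by construction. A path has $\lambda=2$.

*ii)* Suppose that a feasible clique $(Z,S)$ is violating, and choose $S$ minimal for this $Z$. Then
$$h_w(Z)>\sum_{w'\in S\setminus\{w\}}q_{ww'}\ge0\qquad\text{for all }w\in S.$$
So no node of $S$ carries the pattern $0$. If $w\in S$ carries $g_\ell$, then $\ell$ is isolated in $T[Z]$ and $q_{ww'}=0$ for all other $w'\in S$. Let $p$ nodes of $S$ carry leaf patterns. By Lemma 2, their leaves form $p$ distinct components of $T[Z]$, and none of these is closed in an orientation carried by $S$.

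If $S$ carries no orientation, violation means $k(Z)\le p$. Then $|Z|=p=|S|$, and the clique is infeasible.

Otherwise let $S_0$ be the set of nodes of $S$ that carry orientations. For $w_j\in S_0$, let $A_j$ be the set of components of $T[Z]$ that are closed in $D_{w_j}$. Then $h_{w_j}(Z)\le|A_j|-1$. Below, indices range over $S_0$.

At most one member of $A_j$ contains $r_j$. For $i<j$, each member of $A_i\cap A_j$ that avoids $r_j$ contains its own source component of $D_{w_i}\cup D_{w_j}$, different from the one containing $r_j$. There are at most $\kappa(D_{w_i},D_{w_j})-1=q_{w_iw_j}$ such members. Thus
$$\Bigl|A_j\cap\bigcup_{i<j}A_i\Bigr|\le1+\sum_{i<j}q_{w_iw_j},$$
and the left-hand side is $0$ for the first index. Summing over $j$ gives
$$\sum_{w\in S_0}h_w(Z)-q(E_n(S_0))\le\Bigl|\bigcup_jA_j\Bigr|-1\le k(Z)-p-1.$$
The leaf patterns add exactly $p$. So the slack (3) is nonnegative, a contradiction.

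*Facet:* By Theorem 2, every valid orientation-tree inequality is hereditary, and in particular facet defining.

For the converse, Theorem 2 reduces the question to finding the extreme patterns with $h(V)=0$. We have $g_v(V)=1-d_v$, so classes 2 and 3 of Theorem 1 qualify only if $v$ is a leaf or $I$ consists of leaves. Class 3 is not integral, and a path does not have three leaves. In class 4, $h_U(V)=1-|U|<0$ unless $T$ is a star. Only plain patterns remain. □

We now recover the cut-tree facets of [16]. Let $T$ not be a star. For each inner node $i$, choose a spanning tree $T_i$ of the complete graph on the inner neighbors of $i$. Take disjoint, possibly empty, subsets of $W$: a set $R_\ell$ for each leaf $\ell$, and a set $R_{uv}$ for each edge $uv$ of each $T_i$. The cut-tree inequality is the lifting with the following terms.

- A node $w\in R_\ell$ has the pattern $g_\ell$.
- A node $w\in R_{uv}$, $uv\in T_i$, has the term $y_{iw}-y_{uw}-y_{vw}$. This is $L_w(h_D)$ for the admissible orientation $D$ with sources $u,v$ and indegree $2$ at $i$.
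- All other nodes of $W$ have the pattern $0$.
- $q_e=1$ if $e$ lies inside one of the sets, and $q_e=0$ otherwise.

**Corollary 1** *If $T$ is not a star, every cut-tree inequality is an orientation-tree inequality that satisfies condition ii) of Theorem 3.*

*Proof.* No leaf is a source of one of these orientations, so no two of them are opposed. Root $T$ at an inner node, and list the inner nodes $i$ by nondecreasing depth. Root $T_i$ at the parent of $i$, or arbitrarily if $i$ is the root. List the edges $uv$ of $T_i$ by nondecreasing depth of their lower end $v$ in $T_i$. Number the nodes of the sets $R_{uv}$ in this order, and assign the upper end $u$ to each node of $R_{uv}$.

Two nodes of the same $R_{uv}$ have source components $\{u\}$ and $\{v\}$, so $\kappa=2$. Now let $D$ belong to $R_{uv}$, and let $D'$ belong to an earlier set. The node $v$ is a child of $i$ in $T$. By the chosen order, the subtree of $T$ formed by $v$ and its descendants contains no source of $D'$. Hence $D'$ has the arc $i\to v$. Then $u$ reaches $v$, and so every node, in $D\cup D'$. Thus $\kappa=1$ and $u$ lies in the source component. By Lemma 2, all coefficients $q_e$ agree with (5). □

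The bound $\lambda$ in Theorem 3 is best possible for every $\lambda\ge3$. Let $T$ have center $i$ and $\lambda$ legs with two edges each, and let $u_1,\dots,u_\lambda$ be the neighbors of $i$. Let $W=\{w_1,\dots,w_\lambda\}$, where $w_j$ has the orientation with sources $u_j,u_{j+1}$, indices taken cyclically. Deleting any $w_j$ leaves a cut-tree inequality, so $q=0$ and every violating clique contains all of $W$. The feasible clique $\{i\}\cup W$ has violation $1$.

**Corollary 2** *Every tree inequality has at least $2^{(b-3)(n-b-1)}$ hereditary liftings that are orientation-tree inequalities. At most $\binom{b+1}{2}^{n-b-1}$ of its facet defining liftings are cut-tree inequalities. If $T$ is a path, it has exactly*
$$(2^b-3b+4)^{n-b-1}$$
*hereditary liftings without node terms on $W$, and $b^{\,n-b-1}$ of them are cut-tree inequalities.*

*Proof.* A path has $2^b$ orientations. Of these, $b+1$ have one source, and $2(b-1)$ have two sources and are not admissible. Together with $0$ and the two leaves, this gives $2^b-3b+4\ge2^{b-3}$ plain patterns. By Theorem 3, they can be assigned to the nodes of $W$ independently. Cut-tree inequalities use only $0$, the two leaves and $b-3$ orientations.

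If $\lambda\ge3$, fix three leaves and use the $2^{b-3}$ orientations in which they are sources. These are admissible, and no two are opposed. Condition ii) holds with every $r_j$ equal to one of the three leaves.

Finally, a facet defining cut-tree inequality is determined by its patterns. Each nonzero pattern is determined by a leaf edge or by a pair of nodes at distance two. Since $T$ is not a star, some edge is not a leaf edge, so there are at most $\binom{b+1}{2}$ patterns including $0$. □

### 2.4 Critical-graph inequalities

A graph is *$\alpha$-critical* if deleting any edge raises its stability number $\alpha$. Chvátal [1] proved that for a connected $\alpha$-critical graph the inequality $\sum_w x_w\le\alpha$ defines a facet of the stable set polytope. In particular, the incidence vectors of the maximum stable sets span the whole space. We use this to show that a list of all facet defining liftings, hereditary or not, would have to contain all such graphs.

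**Proposition 2** *Let $u,v$ be distinct inner neighbors of a node $i$ of $T$, lying in the components $B_u,B_v$ of $T-i$. Let $(W,F)$ be a connected $\alpha$-critical graph with $\alpha\le|B_u|+|B_v|-2$. Then*
$$\alpha\,\Phi(x,y)+\sum_{w\in W}(y_{iw}-y_{uw}-y_{vw})-y(F)\le0$$
*defines a facet of $P_n(b)$.*

*Proof.* Let $h=h_D$, where $D$ has sources $u,v$ and indegree $2$ at $i$. The slack at $(Z,S)$ is
$$\alpha(k(Z)-1)-|S|\,h(Z)+|F\cap E_n(S)|.$$
It is nonnegative when $h(Z)\le0$. Otherwise $h(Z)=1$ and $k(Z)\ge2$, and validity follows from $|S|-|F\cap E_n(S)|\le\alpha$.

*Facet:* We divide by $\alpha$ and apply Lemma 1. The clique $(Z,\{w\})$ is tight when $Z$ is $B_u$, $B_v$, or a subtree containing $u,i,v$. These sets force $\gamma_w=\beta_wh$ for some number $\beta_w$. The cliques $(V,\{w,w'\})$ give $\varepsilon_{ww'}=0$ for $ww'\notin F$.

Now let $Z=B_u\cup B_v$. For each maximum stable set $S$ the clique $(Z,S)$ is tight, so $\beta(S)=0$. Hence $\beta=0$. For each $e\in F$, some set $S$ of $\alpha+1$ nodes contains $e$ and no other edge of $F$. The clique $(Z,S)$ is feasible and tight, so $\varepsilon_e=0$. □

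For a complete graph this is a cut-tree inequality. For $\alpha\ge2$ it is not hereditary, since $h/\alpha$ lies strictly between the points $0$ and $h$ of $Q$.

## 3 Separation procedures

Fix a point $(\bar x,\bar y)$, a tree $T$ and a node $w\in W$. All candidates $h$ in the proof of Theorem 1 give valid inequalities $\Phi+L_w(h)\le0$. A most violated one can be found with $O(b)$ operations, by comparing the best member of each kind.

For orientations, $L_w(h_D)$ is the sum over all arcs of $\bar y_{vw}$, with $v$ the head of the arc, minus a constant. So we direct each edge toward the end with the larger value of $\bar y_{vw}$.

For node patterns, we compute the weights $L_w(g_v)$. We compare $0$, the largest weight, and half the maximum weight of an independent set in $T$. An independent set with at most two nodes never beats both of the first two options.

For covers, we find a minimum weight vertex cover of $T$ for the weights $\bar x_w-\bar y_{uw}$.

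This either returns a violated valid inequality or certifies that the point satisfies all facets of Theorem 1 for the given $T$ and $w$. The choice of the tree is not addressed here, and it can be left to the heuristics of [16].
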